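# Projection tests of fit under strong mixing: the critical dimension and a golden ratio threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We test whether the marginal density of a stationary process is uniform, from $n$ observations whose strong mixing coefficients satisfy $\alpha(m)\le am^{-\delta}$. The alternatives lie in a histogram or trigonometric projection space with dimension of order $k_n$, at a small fixed $L^1$ distance from the null. For independent data, uniformly consistent tests exist as long as $k_n=o(n^2)$. We prove that under strong mixing the critical dimension is, up to a factor $n^{o(1)}$,
$$n^{\min(\kappa,2)},\qquad \kappa=1+\frac{\delta(1+\delta)}{1+2\delta}.$$
The exponent of the independent case is therefore kept if and only if $\delta\ge(1+\sqrt5)/2$. In particular, summable coefficients are not enough. Under absolute regularity, instead, the exponent is 2 for every $\delta>0$. One test, which needs no information on the mixing coefficients, reaches the critical exponent in all these cases. The same exponent governs the birthday problem for strongly mixing sequences and, to first order when the dimension of the data is large, the separation rate for Hölder densities.

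## 1. Introduction

The projection method of Cencov (1962) replaces a functional parameter by its first $k_n$ Fourier coefficients. Aubin and Ignaccolo [3] study it for a wide class of parameters under strong mixing ($\alpha$-mixing). Since the mixing coefficients are unknown, they build a threshold from the sum of the squared estimated Fourier coefficients. They end by suggesting a goodness-of-fit test along the lines of Ignaccolo (2004), where the dimension is fixed, and of Munk *et al.* (2011), where it is data driven. This raises a basic question: how large a projection space can any test control when the data are only strongly mixing?

For independent data the answer is classical, and it explains why testing is easier than estimation. Estimating a law on $k$ cells takes about $k$ observations. Testing its uniformity takes about $\sqrt k$, because coincidences between observations appear at that sample size (Goldreich and Ron 2000; Paninski 2008). The same gain produces the separation rate $n^{-2s/(4s+d)}$ for densities of smoothness $s$ in dimension $d$ (Ingster 1987; Arias-Castro *et al.* 2018).

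For dependent data, quadratic test statistics are mostly studied under absolute regularity ($\beta$-mixing); see Yoshihara (1976), Fan and Ullah (1999), or Neumann and Paparoditis (2000). Distant blocks can then be replaced by independent ones (Berbee 1979). Strong mixing offers no such coupling in high dimension (Dehling 1983). In density estimation this complicates the adaptive theory (see Lerasle 2009; Ammous *et al.* 2023), but summable $\alpha$-mixing coefficients already give the integrated variance of the independent case, up to a constant (Rio 2000). One might therefore expect the difference between the two mixing conditions to be only technical.

In this work we show that for testing it is real, and we find its exact exponent. If $\alpha(m)\le am^{-\delta}$, the critical dimension is $n^{\min(\kappa,2)+o(1)}$, where
$$\kappa=\kappa(\delta):=1+\frac{\delta(1+\delta)}{1+2\delta}. \tag{1}$$
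For instance $\kappa(1)=5/3$, and $\kappa<2$ exactly when $\delta^2<\delta+1$. As $\delta\to0$ the exponent tends to 1, so the advantage of testing over estimation disappears. We have not found this loss, or the exponent (1), in earlier work.

The lower bound comes from a process that avoids coincidences most of the time and makes up for them in rare bursts. The upper bound alternates forward and backward martingale inequalities. It also uses a substitute for coupling: after a small part of the sample is deleted, second moments are almost bounded by those of the independent case. We derive this from Grothendieck's factorization theorem and from the dyadic recursion that Ibragimov (1975) used for $\rho$-mixing. We also borrow Cantor-like blocks from Merlevède *et al.* (2009), random sign alternatives from Ingster (1987), and the tensorization of maximal correlation from Witsenhausen (1975).

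Section 2 gives the framework and the test. Section 3 states the upper and lower bounds, and Section 4 applies them to Hölder densities. Section 5 contains some remarks. The proofs are in the Appendix.

## 2. Coincidence Projection Test (cPT)

We observe $X_1,\dots,X_n$ from a strictly stationary process $(X_t)_{t\in\mathbb Z}$ with marginal density $f$ on $[0,1]$. Let $\alpha(m)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge m)$. Let $\beta(m)$ be the total variation distance between the joint law of these two half-trajectories and the product of their laws. We fix $a,\delta>0$ and consider two cases:

**(A)** $\alpha(m)\le am^{-\delta}$ for all $m\ge1$;

**(B)** $\beta(m)\le am^{-\delta}$ for all $m\ge1$.

Condition (B) implies (A). Both are preserved if $X_t$ is replaced by a fixed function of $(X_t,\zeta_t)$, where the $\zeta_t$ are i.i.d. and independent of the process.

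The projection space $H_k$ is either the space of step functions on $k$ equal cells or the space of trigonometric polynomials of degree at most $k$. We test
$$f=1\qquad\text{against}\qquad f\in H_{k_n},\quad \|f-1\|_1\ge\rho .$$
The ***risk*** of a test is the sum of its largest error probabilities of the first and second kind, over all processes satisfying (A), or (B).

The test uses a subsample. Let $N=2^L\le n/4$, and put
$$g=\frac n{2N},\qquad g_j=\Big\lceil \frac{g2^j}{(j+3)^2}\Big\rceil .$$
Let $\mathcal T_0=\{1\}$. Let $\mathcal T_{j+1}$ be the union of $\mathcal T_j$ and of its translate starting at $\max\mathcal T_j+g_j$. By induction $\max\mathcal T_j\le 2^j\{1+\frac g2\sum_{i<j}(i+3)^{-2}\}\le g2^j$, so $\mathcal T_{L+1}\subset\{1,\dots,n\}$.

The translates of $\mathcal T_j$ that make up $\mathcal T_{L+1}$ are the ***blocks of level*** $j$. They have $2^j$ points, and any two are at distance at least $g_j$. The two blocks of level $L$ are the ***halves*** $I_0$ and $J_0$, in chronological order.

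Divide the sample space into $k$ cells of equal measure, and let $Y_t$ be the cell containing $X_t$. Put
$$S=\{Y_t:t\in I_0\},\qquad S'=\{Y_t:t\in J_0\}.$$
For $0<\xi<1$, the ***coincidence projection test*** **(cPT)** rejects when
$$|S|<(1-\xi)N\qquad\text{or}\qquad |S\cap S'|>(1+\xi)\frac{N^2}{k}. \tag{2}$$
The default tuning is
$$k=16k_n,\qquad h=\log\min\Big(k,\frac{n^2}k\Big),\qquad \xi=\frac1{\log h}, \tag{3}$$
with $N$ the largest power of 2 not exceeding $\min(n,k)/h$. It involves none of $a$, $\delta$ and $\rho$.

## 3. Asymptotic behaviour of cPT

For $\eta>0$, put $\tau=N^2/k$, $\theta=g^{-\delta/2}+N/k$, and
$$\Delta=\begin{cases}\theta+\tau^{-\delta/(1+2\delta)}+kN^{\eta-\kappa}&\text{in the case (A)},\\ \sqrt\theta+\tau^{-1/2}&\text{in the case (B)}.\end{cases}$$
Constants $C$ depend only on $a,\delta,\eta$. The first result is a law of large numbers for the count of coincidences. In it, $k$ may be any real number.

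**Proposition 3.1.** *Let $(Y_t)$ be a stationary finite-valued process satisfying* (A) *or* (B)*, whose marginal law $p$ satisfies $\max_xp_x\le1/k$. If $\sqrt k\le N\le k$, then $\mathbb E(N-|S|)\le C\theta N$ and, for $0<u\le1$,*
$$\mathbb P\Big(\Big||S\cap S'|-N^2\sum_xp_x^2\Big|\ge u\tau\Big)\le \frac{C\Delta}u .$$

### 3.1. Consistency below the critical dimension

The next bound needs no upper bound on the alternative.

**Proposition 3.2.** *Assume* (A) *or* (B)*, $\sqrt k\le N\le k/6$ and $0<\rho\le1$. If the cell probabilities $p_x$ all equal $1/k$, the test* (2) *rejects with probability at most $C\Delta/\xi$. If $\sum_x|p_x-1/k|\ge\rho$, it accepts with probability at most $C(\Delta+\xi)/\rho^2$.*

**Theorem 3.3.** *Fix $0<\rho\le1$, and let $k_n\to\infty$ with $k_n=o(n^2)$. The risk of cPT with the tuning* (3) *tends to 0*

- *in the case* (A)*, if $k_n\le n^{\kappa-\eta}$ for some $\eta>0$;*
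- *in the case* (B)*, with no further condition.*

### 3.2. Impossibility above the critical dimension

Among $n$ independent uniform draws from $k\ll n^2$ values, a repetition is almost certain. Under strong mixing this can fail.

**Proposition 3.4.** *Let $\eta>0$ and $k=k(n)\ge n^{\kappa+\eta}$. For $n$ large enough there is a stationary process $(Y_t)$, depending on $n$, which satisfies* (A)*, has uniform marginal law on $\{1,\dots,k\}$, and is such that*
$$\mathbb P(Y_1,\dots,Y_n\text{ are all distinct})\to1 .$$

**Theorem 3.5.** *Fix $0<\rho\le1/13$. The infimum of the risk over all tests tends to 1*

- *in the case* (A)*, if $k_n\ge n^{\kappa+\eta}$ for some $\eta>0$;*
- *in both cases, if $k_n/n^2\to\infty$.*

The second statement is the classical bound for independent data. Together, the two theorems show that the critical exponent is
$$\kappa^*=\min(\kappa,2)\ \text{ in the case (A)},\qquad \kappa^*=2\ \text{ in the case (B)}.$$
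Proposition 3.1, with $N$ chosen from $k$ as in (3), also forces a repetition with probability tending to 1 when the marginal law is uniform on $k\le n^{\kappa^*-\eta}$ values. So $\kappa^*$ is the exponent of the birthday problem as well.

## 4. Behaviour on smooth alternatives

Now let $X_t\in[0,1]^d$ and $0<s\le1$. Take as alternatives the densities with
$$|f(x)-f(y)|\le\|x-y\|_\infty^s,\qquad \|f-1\|_1\ge\rho .$$
Let $\rho_n^*$ be the infimum of the values $\rho$ for which some test has risk at most $1/2$.

**Corollary 4.1.** *Assume* (A) *or* (B)*, and let $\eta>0$. For all $s$ and $d$,*
$$\rho_n^*\ge n^{-(\kappa^*+\eta)s/d}\quad\text{for $n$ large enough}.$$
*If $d/s$ exceeds a constant depending only on $\delta$ and $\eta$, then also*
$$\rho_n^*\le n^{-(\kappa^*-\eta)s/d}\quad\text{for $n$ large enough}.$$

In particular, the rate $n^{-2s/(4s+d)}$ is unattainable under (A) whenever $\kappa<2d/(4s+d)$. For $\delta<(1+\sqrt5)/2$ and $d/s$ large, the separation rates under (A) and (B) differ by a power of $n$.

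## 5. Discussion

The exponent (1) has an informal explanation. Suppressing all coincidences over $n$ steps creates a correlation of order $r=n/k$ between past and future. It can be cancelled on average by rare bursts, in which a stretch of length $\ell$ repeats some values of an earlier stretch. The dependence is then still of order $r$ at lags below $\ell$, but only of order $r^2n/\ell$ at larger lags. Condition (A) requires $r\le\ell^{-\delta}$ and $r^2n/\ell\le n^{-\delta}$, and the best $\ell$ gives $k=n^\kappa$. Proposition 3.1 shows that no other mechanism improves this exponent.

The results also concern the squared norm of the parameter, whose plug-in estimate defines the data-driven threshold of [3]. Consider step densities in $H_{k_n}$ bounded by 2. Under the conditions of Theorem 3.3, Proposition 3.1 shows that $k|S\cap S'|/N^2$ is uniformly consistent for $\|f\|_2^2$. Under those of Theorem 3.5 no estimator is, because the step densities in its proof have $\|f\|_2^2\ge5/3$.

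Two questions are left open: the behaviour inside the window $k_n=n^{\kappa+o(1)}$, and the exact separation exponent for fixed $s$ and $d$.

## Appendix: proofs

### A.1. Proof of Proposition 3.1

Vectors are indexed by the values of $Y_t$. Their products and inequalities are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. For a block $I$, let $S_I=\{Y_t:t\in I\}$ and let $n_I$ be the vector of counts on $I$. Put
$$\alpha_j=a\Big(\frac{g2^j}{(j+3)^2}\Big)^{-\delta},\qquad \varepsilon=\sum_{j\ge0}\sqrt{\alpha_j}\le C\theta .$$
The sequence $\alpha_j$ is decreasing and bounds the mixing coefficient at lag $g_j$. We write $\mathbb E^*$ for the expectation when the two halves are made independent, each keeping its law.

We use two published results.

- *Grothendieck's factorization theorem* (see Pisier 2012, Section 2). If a real bilinear form in finitely many variables satisfies $|b(x,y)|\le\|x\|_\infty\|y\|_\infty$, there are probability vectors $\mu,\nu$ such that $|b(x,y)|\le2(\sum\mu_ix_i^2)^{1/2}(\sum\nu_jy_j^2)^{1/2}$.
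- *The inequality of Davis* (1970). Martingale differences satisfy $\mathbb E\|\sum d_i\|\le C\,\mathbb E(\sum\|d_i\|^2)^{1/2}$, with an absolute constant. The Euclidean case follows from the real one by taking scalar products with an independent standard Gaussian vector.

Part (i) of the next lemma is due, up to the constant, to Dehling and Philipp (1982).

**Lemma A.1.** *Let $\mathcal A,\mathcal B$ be finite $\sigma$-fields with strong mixing coefficient at most $\alpha$, where $\alpha>0$.*

(i) *If the vectors $U$ and $V$ are respectively $\mathcal A$- and $\mathcal B$-measurable, with $\|U\|\le u$ and $\|V\|\le v$, then*
$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le8\alpha uv,\qquad \mathbb E\|\mathbb E(V|\mathcal A)-\mathbb EV\|\le8\alpha v .$$

(ii) *There are $A\in\mathcal A$ and $B\in\mathcal B$, each of probability at least $1-\sqrt\alpha$, such that*
$$|\mathrm{Cov}(F1_A,G1_B)|\le8\sqrt\alpha\,(\mathbb EF^2\,\mathbb EG^2)^{1/2}$$
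*for all real $\mathcal A$-measurable $F$ and $\mathcal B$-measurable $G$.*

**Proof.** We have $|\mathrm{Cov}(F,G)|\le4\alpha\|F\|_\infty\|G\|_\infty$. By factorization, there are nonnegative $w,w'$ of mean 1, measurable for $\mathcal A$ and $\mathcal B$ respectively, such that
$$|\mathrm{Cov}(F,G)|\le8\alpha\,(\mathbb EwF^2\;\mathbb Ew'G^2)^{1/2}.$$
Summing over coordinates and using Cauchy–Schwarz gives the first bound of (i). For the second, take as $U$ the unit vector in the direction of $\mathbb E(V|\mathcal A)-\mathbb EV$. For (ii), take $A=\{w\le\alpha^{-1/2}\}$ and $B=\{w'\le\alpha^{-1/2}\}$. ∎

**Lemma A.2.** *For every block $I$ with $\ell\le N$ points there is an integer vector $W_I$, a function of $(Y_t)_{t\in I}$, such that $0\le W_I\le n_I$, $\mathbb E\|n_I-W_I\|_1\le\varepsilon\ell$, and*
$$\mathbb E\langle v,W_I\rangle^2\le e^{8\varepsilon}\big(\ell\langle v^2,p\rangle+\ell^2\langle v,p\rangle^2\big)\qquad\text{for all }v\ge0. \tag{4}$$

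**Proof.** At level 0 let $W_I=n_I$. If $I$ consists of the blocks $I_1,I_2$ of level $j$, apply Lemma A.1(ii) to their $\sigma$-fields and put $W_I=W_{I_1}1_A+W_{I_2}1_B$. This step deletes an expected fraction at most $\sqrt{\alpha_j}$ of the points, which gives the first bound.

Let $s_j$ be the largest value of $\mathbb E\langle v,W_I\rangle^2$ at level $j$. Since $0\le\mathbb E\langle v,W_I\rangle\le2^j\langle v,p\rangle$ at that level,
$$s_{j+1}\le2(1+8\sqrt{\alpha_j})s_j+2\cdot4^j\langle v,p\rangle^2 .$$
By induction,
$$s_j\le\prod_{i<j}(1+8\sqrt{\alpha_i})\,\big\{2^j\langle v^2,p\rangle+(4^j-2^j)\langle v,p\rangle^2\big\}.\qquad∎$$

***Step 1: first moments.*** Summing (4) over the coordinate vectors gives
$$\mathbb E\|W_I\|^2\le e^{8\varepsilon}\ell(1+\ell/k).\tag{5}$$
Since $|S_I|\ge2\|W_I\|_1-\|W_I\|^2$, we get
$$\mathbb E(\ell-|S_I|)\le C\theta\ell. \tag{6}$$
This contains the first assertion of the proposition.

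Next, let $A\subset S$ be a random set determined by the first half. Since $\mathbb P(x\in S')\le N/k$, Lemma A.1(i) gives
$$\mathbb E|A\cap S'|\le\frac Nk\,\mathbb E|A|+8\alpha_LN. \tag{7}$$
The same holds with the halves exchanged. Under $\mathbb E^*$ the last term is absent.

***Step 2: descent to smaller blocks.*** Call $t\in J_0$ *fresh* if its value does not occur earlier in $J_0$. Call $t\in I_0$ *fresh* if its value does not occur later in $I_0$. For a block $I$ in either half, let $R_I$ be the set of values at its fresh times, and put
$$U_I=1_{R_I}-|I|\,p .$$
These vectors add up when blocks are merged, and $U_{I_0}=1_S-Np$, $U_{J_0}=1_{S'}-Np$. At level $i$ the sets $R_I$ of one half are disjoint, and $N\|p\|^2\le1$. Summing over the blocks of that level and half,
$$\sum_I\langle U_I,v\rangle^2\le4\cdot2^i\|v\|^2\qquad\text{for all }v. \tag{8}$$

Define
$$\Phi(i,j)=\mathbb E\Big(\sum_{I,J}\langle U_I,U_J\rangle^2\Big)^{1/2},$$
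where $I\subset I_0$ has level $i$ and $J\subset J_0$ has level $j$. We claim that, for $j'\le j$,
$$\Phi(i,j)\le C\big\{\Phi(i,j')+\theta\tau+N\alpha_{j'}2^{(i-j')/2}\big\}. \tag{9}$$

Let $J\subset J_0$ run through the blocks of level $j'$, of size $\ell'=2^{j'}$. Let $\mathcal F_J$ be generated by the subsample before $J$, and put
$$y_J=(\langle U_I,U_J\rangle)_I,\qquad z_J=\mathbb E(y_J|\mathcal F_J).$$
Place $y_J$ in the column indexed by the block of level $j$ that contains $J$. The sum over $J$ is then the matrix in $\Phi(i,j)$. The inequality of Davis, applied to the differences $y_J-z_J$, gives
$$\Phi(i,j)\le C\,\Phi(i,j')+C\sum_J\mathbb E\|z_J\| .$$

Let $\chi_J$ be the indicator vector of the values not seen in $J_0$ before $J$. It is $\mathcal F_J$-measurable, and $1_{R_J}=\chi_J1_{S_J}$. Write $\mathbb E(1_{S_J}|\mathcal F_J)=m_J+w_J$ with $m_J=\mathbb E1_{S_J}$. Lemma A.1(i) gives $\mathbb E\|w_J\|\le8\alpha_{j'}\sqrt{\ell'}$. Moreover,
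$$\mathbb E(U_J|\mathcal F_J)=\chi_Jw_J-d_J,\qquad 0\le d_J:=\ell'p-\chi_Jm_J\le(\ell'p-m_J)+\frac{\ell'}k1_{S'} .$$
By (8) and $\sum_I|U_I|\le1_S+Np$,
$$\|z_J\|\le2\cdot2^{i/2}\|w_J\|+\langle1_S+Np,d_J\rangle .$$
By (6), $\|\ell'p-m_J\|_1\le C\theta\ell'$. Using (7) with $A=S$,
$$\mathbb E\langle1_S+Np,d_J\rangle\le\frac{2N}kC\theta\ell'+\frac{\ell'}k(2\tau+8\alpha_LN)\le C\theta\,\frac{N\ell'}k .$$
Summing over the $N/\ell'$ blocks proves (9). By time reversal, (9) also holds with the two arguments exchanged.

Let $j_*=\lceil L(1+\delta)/(1+2\delta)\rceil$. We lower the two levels alternately from $L$ to $j_*$, by at most $\lceil\eta L\rceil$ each time. This takes at most $2\lceil1/\eta\rceil$ steps, so
$$\Phi(L,L)\le C\big\{\Phi(j_*,j_*)+\theta\tau+N^{1+\eta/2}\alpha_{j_*}\big\}. \tag{10}$$

***Step 3: the level $j_*$.*** Put $\ell=2^{j_*}$ and $K=N/\ell$. Each $\langle U_I,U_J\rangle$ differs from $|R_I\cap R_J|$ by at most $2\ell^2/k$. These differences form a matrix of Euclidean norm at most $2\tau/K$.

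Let $G_I=\{x\in R_I:W_I(x)\ge1\}$. In each half, $\bigcup_I(R_I\setminus G_I)$ has expected size at most $\varepsilon N$. By (7),
$$\mathbb E\sum_{I,J}\big(|R_I\cap R_J|-|G_I\cap G_J|\big)\le2\varepsilon\tau+16\alpha_LN .$$

The sum $\sum_{I,J}|G_I\cap G_J|^2$ is the scalar product of $\sum_I1_{G_I}\otimes1_{G_I}$ and $\sum_J1_{G_J}\otimes1_{G_J}$. By disjointness, both tensors have norm at most $\ell\sqrt K$. Lemma A.1(i) and $1_{G_I}\le W_I$ give
$$\mathbb E\sum_{I,J}|G_I\cap G_J|^2\le8\alpha_L\ell N+\sum_{I,J}\mathbb E^*\langle W_I,W_J\rangle^2 .$$
By (4) with $v=W_J$, and (5), each of the last $K^2$ terms is at most $C(\ell^2/k+\ell^4/k^2)$. Hence
$$\Phi(j_*,j_*)\le C\Big\{\theta\tau+\frac\tau K+\sqrt\tau+\alpha_LN+\sqrt{\alpha_L\ell N}\Big\}.$$

Now $\ell^{1+2\delta}\asymp N^{1+\delta}$. So each of $N\alpha_{j_*}$, $N\alpha_L$ and $\sqrt{\alpha_L\ell N}$ is at most $C(L+3)^{2\delta}N^{2-\kappa}$. Also $K\asymp N^{\delta/(1+2\delta)}$ and $1\le\tau\le N$. With (10), we obtain $\Phi(L,L)\le C\Delta\tau$ in the case (A).

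***Step 4: conclusion in the case (A).*** We have
$$|S\cap S'|-N^2\|p\|^2=\langle U_{I_0},U_{J_0}\rangle+N\langle U_{I_0}+U_{J_0},p\rangle .$$
The variance of $\langle n_{I_0},p\rangle=\sum_{t\in I_0}p_{Y_t}$ is at most $(N+4\alpha_0N^2)/k^2$. With (6), this gives $\mathbb E|N\langle U_{I_0},p\rangle|\le C\tau(\theta+N^{-1/2})$, and likewise for $J_0$. Markov's inequality concludes.

***Case (B).*** Let $M_0=N^2\|p\|^2\le\tau$ and $Q=\langle W_{I_0},W_{J_0}\rangle$. Both $Q$ and $|S\cap S'|$ are at most $\langle n_{I_0},n_{J_0}\rangle$, whose mean under $\mathbb E^*$ is $M_0$. By Lemma A.2 and (6), both have mean at least $M_0-C\theta\tau$ under $\mathbb E^*$. Thus $\mathbb E^*|Q-|S\cap S'||\le C\theta\tau$.

Applying (4) twice, with (5), gives $\mathbb E^*Q^2\le e^{16\varepsilon}M_0^2+C\tau$. Hence $\mathbb E^*(Q-M_0)^2\le C(\theta\tau^2+\tau)$, and Markov's inequality gives the assertion for independent halves. Returning to the true law changes probabilities by at most $\beta(g_L)\le\alpha_L\le C\Delta$. ∎

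### A.2. Proof of Proposition 3.2

The first bound follows from Proposition 3.1 and Markov's inequality.

For the second, put $q_x=kp_x$. Split the cell $x$ into $b_x=\max(1,\lceil q_x/6\rceil)$ subcells, and assign each observation to one of them by an independent uniform choice. The new marginal law $\tilde p$ is bounded by $6/k$.

The quantity $q_x^2/b_x-(2q_x-1)$ equals $(q_x-1)^2$ if $q_x\le6$, and is at least $q_x+1$ otherwise. In both cases it is at least $\rho|q_x-1|-\rho^2/4$. Averaging over $x$ gives
$$k\|\tilde p\|^2\ge1+\tfrac34\rho^2 .$$

Let $\tilde S,\tilde S'$ be the sets of subcells seen in the two halves. If $|S|\ge(1-\xi)N$, select by a fixed rule one element of $\tilde S$ in each cell of $S$, and let $A$ be the rest of $\tilde S$. Otherwise let $A=\emptyset$. Then $|A|\le\xi N$, and when the test accepts,
$$(1+\xi)\tau\ge|S\cap S'|\ge|\tilde S\cap\tilde S'|-|A\cap\tilde S'| .$$
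We may assume $\xi\le\rho^2/4$, since the bound is trivial otherwise. Acceptance then implies
$$|\tilde S\cap\tilde S'|\le N^2\|\tilde p\|^2-\rho^2\tau/4\qquad\text{or}\qquad|A\cap\tilde S'|\ge\rho^2\tau/4 .$$

The first event has probability at most $C\Delta/\rho^2$, by Proposition 3.1 with $k/6$ in place of $k$. In the case (A), (7) gives
$$\mathbb E|A\cap\tilde S'|\le6\xi\tau+8\alpha_LN\le C(\xi+\Delta)\tau ,$$
and Markov's inequality bounds the second event. In the case (B) we use (7) under $\mathbb E^*$ and add $\beta(g_L)$ to the probability. ∎

### A.3. Proof of Theorem 3.3

Let $\bar f$ be the average of $f$ on each of the $k=16k_n$ cells. For step functions, $\bar f=f$. For trigonometric polynomials, Bernstein's inequality in $L^1$ gives
$$\|f-\bar f\|_1\le\frac{\|f'\|_1}k\le\frac{2\pi k_n}k\|f-1\|_1\le\frac12\|f-1\|_1 .$$
So $\sum_x|p_x-1/k|\ge\rho/2$ under the alternative.

We have $h\to\infty$, $g\ge h/2$, $N/k\le1/h$ and $\tau\ge e^h/(4h^2)$. In the case (A) we may assume $\eta<\kappa-1$. With $n'=\min(n,k)\ge e^h$, we then have $k\le16(n')^{\kappa-\eta}$, so that
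$$kN^{\eta/2-\kappa}\le Ch^\kappa e^{-\eta h/2}.$$
Thus in both cases $\Delta$, taken with $\eta/2$, is bounded by a constant times a negative power of $h$. Since $\xi=1/\log h$, Proposition 3.2 concludes. ∎

### A.4. Proof of Proposition 3.4

Put $\lambda=\log^2n$. We write $x\lesssim y$ for $x\le\lambda^Cy$, and call a quantity *negligible* if it is $O(n^{-b})$ for every $b$. Matrix norms are operator norms. Define
$$\ell=\lceil n^{(1+\delta)/(1+2\delta)}\rceil,\quad M=\lceil\lambda^2n\rceil,\quad q=\frac\lambda k,\quad\nu=\frac1{\lambda n^2},\quad c=\frac q{\nu\ell},\quad\mu=4M\ell\nu .$$
Then $\mu\to0$. Since $n/k\lesssim n^{-\eta}\ell^{-\delta}$, $\ell^{1+\delta}\ge n$ and $\ell^{1+2\delta}\ge n^{1+\delta}$,
$$c\lesssim n^{-\eta},\qquad c\mu=4Mq\lesssim n^{-\eta}\ell^{-\delta},\qquad c^2\mu\lesssim n^{-\delta-2\eta}. \tag{11}$$
We take $n$ so large that $\mu\le1$ and $c\le1/(8\lambda)$. In particular $2Mq\le1/8$.

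***Step 1: the environment.*** It consists of two independent families.

- Each edge $\{t,t+1\}$ is a *break* with probability $1/(\lambda n)$, independently. The breaks cut $\mathbb Z$ into intervals called *epochs*.
- Each integer pair $(u,v)$ with $\ell\le v-u\le4M$ carries an independent Poisson number of *bursts*, with mean $\nu$. Such a burst has *source* $[u,u+\ell)$ and *target* $[v,v+\ell)$.

Put
$$F_{st}=\frac c\ell\,\#\{\text{bursts whose source contains $s$ and whose target contains $t$}\}.$$
Then $F_{st}=0$ unless $s<t$, and
$$\mathbb EF_{st}=q\qquad\text{if }2\ell\le t-s\le2M. \tag{12}$$
Each burst contributes a matrix whose norm, row sums and column sums are at most $c$. The number of sources containing a given time is Poisson with mean at most $\mu$, and the same holds for targets.

Let $F_V$ be the restriction of $F$ to $V\times V$. An interval $V$ is *regular* if $|V|\le2M$ and all row and column sums of $F_V$ are at most $1/8$. Subintervals of a regular interval are regular. The epoch of a given time is irregular with probability at most
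$$2e^{-\lambda}+CM\,\mathbb P(\mathrm{Poisson}(1)>\lambda),$$
which is negligible.

***Step 2: the process.*** For a regular interval $V$, put
$$A_V(t)=1-\sum_{s\in V}F_{st},\qquad B_V(s)=1-\sum_{t\in V}F_{st}.$$
We define the law $P_V$ of a random subset $\omega$ of $V$. Its first point is $t$ with probability $qA_V(t)$, and it is empty with the remaining probability. After a point $s$, the next point is $t\in V$ with probability $F_{st}$, and there is none with probability $B_V(s)$.

By induction on $t$, $P_V(t\in\omega)=q$ for every $t\in V$. If $V'$ is a subinterval of $V$, the first point of $\omega\cap V'$ is therefore $t$ with probability $q-\sum_{s\in V'}qF_{st}=qA_{V'}(t)$. Consequently,
$$\omega\cap V'\ \text{ has law }P_{V'} . \tag{13}$$

Given the environment, draw sets $\omega_1,\dots,\omega_k\subset\mathbb Z$, independently over the labels and over the epochs. On a regular epoch $V$ use the law $P_V$, and on an irregular one take the empty set. Choose $Y_t$ uniformly among the labels $x$ with $t\in\omega_x$, or among all labels if there is none. These choices use independent auxiliary variables. The process is stationary, and its marginal law is uniform by symmetry.

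With probability tending to 1, the following three events hold.

- The interval $[1,n]$ lies in one regular epoch.
- $F_{[1,n]}=0$. This fails with probability at most $(2n)^2\nu=4/\lambda$.
- Every $t\in[1,n]$ belongs to some $\omega_x$. Given the first event, this fails with probability at most $n(1-q)^k\le ne^{-\lambda}$.

Each $\omega_x$ then has at most one point in $[1,n]$, so $Y_1,\dots,Y_n$ are distinct. It remains to prove (A).

***Step 3: what the past and the future depend on.*** Fix $m\ge1$. Let $\Psi$ and $\Psi'$ be indicators of events determined by $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge m}$ respectively.

Let $\mathcal G_-$ be generated by the breaks inside $(-\infty,0]$ and the bursts whose target meets $(-\infty,0]$. Let $\mathcal G_+$ be generated by the breaks inside $[m,\infty)$ and the bursts whose source meets $[m,\infty)$. A source precedes its target, so no burst is of both kinds. Hence $\mathcal G_-$ and $\mathcal G_+$ are independent. Put $\mathcal G=\mathcal G_-\vee\mathcal G_+$.

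Let $V_-$ be the part of the epoch of 0 lying in $(-\infty,0]$, and $V_+$ the part of the epoch of $m$ lying in $[m,\infty)$. Suppose both epochs are regular. By (13), the conditional mean of $\Psi$ given the environment then coincides with a $\mathcal G_-$-measurable variable with values in $[0,1]$. The same holds for $\Psi'$ and $\mathcal G_+$. Different epochs are conditionally independent. Therefore
$$\mathrm{Cov}(\Psi,\Psi')=\mathbb E\big[1_{\mathcal E}\,\mathrm{Cov}(\Psi,\Psi'\,|\,\text{environment})\big]+\text{negligible}, \tag{14}$$
where $\mathcal E$ is the event that 0 and $m$ lie in the same regular epoch $V$.

For $m>2M$ we argue directly. Put $m'=\lfloor m/2\rfloor$, and suppose there is a break inside each of $[0,m']$ and $[m'+1,m]$. Then $\Psi$ and $\Psi'$ are conditionally independent. Their conditional means are determined by the independent $\sigma$-fields defined as above for $(-\infty,m']$ and $[m'+1,\infty)$. So $\alpha(m)\le Ce^{-m/(3\lambda n)}$, which for large $n$ is at most $am^{-\delta}$ for all $m>2M$. From now on $m\le2M$.

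***Step 4: reduction to one label.*** Work on $\mathcal E$, given the environment. For one label, let $\sigma$ be the last point of $\omega$ in $V_-$ and $\sigma'$ its first point in $V_+$. Each takes the value $*$ if there is no such point. Then
$$P(\sigma=s)=qB_{V_-}(s),\qquad P(\sigma'=t)=qA_{V_+}(t),\qquad P(\sigma=s,\sigma'=t)=q\tilde F_{st}.$$
Here $\tilde F_{st}$ is the sum of $F_{st_1}F_{t_1t_2}\cdots F_{t_jt}$ over $j\ge0$ and $0<t_1<\dots<t_j<m$, the term $j=0$ being $F_{st}$. Define
$$\Gamma_{st}=\tilde F_{st}-qB_{V_-}(s)A_{V_+}(t),\qquad (s,t)\in V_-\times V_+ .$$
For a function $\phi$ of $\sigma$, put $D\phi=\sqrt q\,(\phi(s)-\phi(*))_{s\in V_-}$. Define $D'$ in the same way for $\sigma'$. Then
$$\mathrm{Cov}(\phi(\sigma),\phi'(\sigma'))=\langle D\phi,\Gamma D'\phi'\rangle$$
and
$$\mathrm{Var}\,\phi(\sigma)\ge P(\sigma=*)\sum_sP(\sigma=s)(\phi(s)-\phi(*))^2\ge\tfrac14\|D\phi\|^2 .$$
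So $D$ and $D'$ have norm at most 2 on the corresponding $L^2$ spaces.

By the Markov description of $P_V$, the sets $\omega\cap V_-$ and $\omega\cap V_+$ are independent given $(\sigma,\sigma')$. Their conditional laws depend only on $(\mathcal G_-,\sigma)$ and $(\mathcal G_+,\sigma')$ respectively. Integrate out these sets, the other epochs and the auxiliary variables. In (14) we may then replace $\Psi$ and $\Psi'$ by functions $\psi(\sigma_1,\dots,\sigma_k)$ and $\psi'(\sigma'_1,\dots,\sigma'_k)$ with values in $[0,1]$. These functions and the two marginal product laws are determined by $\mathcal G$.

Let $\psi_T,\psi'_T$, for $T\subset\{1,\dots,k\}$, be the components of their Hoeffding decompositions. The pairs $(\sigma_x,\sigma'_x)$ are independent, so components with different index sets are orthogonal. The conditional covariance is thus
$$\sum_{T\ne\emptyset}\big\langle D^{\otimes|T|}\psi_T,\ \Gamma^{\otimes|T|}D'^{\otimes|T|}\psi'_T\big\rangle .$$
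In this sum only $\Gamma$ fails to be $\mathcal G$-measurable, and $\sum_T\|\psi_T\|_2\|\psi'_T\|_2\le1$. Conditioning (14) on $\mathcal G$ gives
$$\alpha(m)\le\mathbb E\sup_{j\ge1}4^j\Lambda_j+\text{negligible},\qquad\Lambda_j:=\big\|\mathbb E(1_{\mathcal E}\Gamma^{\otimes j}\,|\,\mathcal G)\big\|. \tag{15}$$

***Step 5: bounds without cancellation.*** For $s\le0$ and $t\ge m$, put
$$x_s=\sum_{t'>0}F_{st'},\qquad x_t=\sum_{s'<m}F_{s't}.$$
On $\mathcal E$, the rows and columns of $F_V$ have sums at most $1/8$. Decompose $\tilde F$ according to its first step for a row, and its last step for a column. This shows that the row or column of $|\Gamma|$ with index $i$ has sum at most
$$\min(x_i,1/8)+2Mq\le1/4 .$$

The norm of a matrix is at most its largest absolute row or column sum. For a tensor power these sums are products, to which we apply Hölder's inequality. Hence
$$4\Lambda_1\le4\max_i\mathbb E(x_i+c\mu\,|\,\mathcal G),\qquad \sup_{j\ge2}4^j\Lambda_j\le16\max_i\mathbb E\big((x_i+c\mu)^2\,|\,\mathcal G\big).$$

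If a burst recorded in $\mathcal G$ contributes to some $x_i$, then its source or target contains 0 or $m$. Let $Z$ be the number of bursts recorded in $\mathcal G$ with this property. It is Poisson with mean at most $4\mu$. We have $x_i\le c(Z+Z_i)$, where $Z_i$ is independent of $\mathcal G$ and Poisson with mean at most $\mu$. Since $\mu\le1$,
$$\mathbb E\Lambda_1\le Cc\mu,\qquad\mathbb E\sup_{j\ge2}4^j\Lambda_j\le Cc^2\mu. \tag{16}$$
By (11) and (15), $\alpha(m)\lesssim n^{-\eta}\ell^{-\delta}$. For large $n$ this proves (A) for $m<2\ell$.

***Step 6: cancellation for $2\ell\le m\le2M$.*** Write
$$\Gamma_{st}=(F_{st}-q)+(\tilde F_{st}-F_{st})+q\{1-B_{V_-}(s)A_{V_+}(t)\}. \tag{17}$$
We bound the contribution of each term to $\mathbb E\Lambda_1$.

*First term.* Since $m\ge2\ell$, no burst contributing to $F_{st}$ is recorded in $\mathcal G$. Let $\mathcal E_0$ be the event that 0 and $m$ lie in one epoch of length at most $2M$. It depends only on the breaks. By (12),
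$$\mathbb E\big(1_{\mathcal E_0}(F_{st}-q)\,|\,\mathcal G\big)=0 .$$
The event $\mathcal E_0\setminus\mathcal E$ has negligible probability, and the $O(M^2)$ possible entries have bounded second moments. By Cauchy–Schwarz, this term contributes a negligible amount.

*Second term.* On $\mathcal E$ it is nonnegative and is dominated entrywise by a submatrix of $\sum_{j\ge2}F_V^j$. As $\|F_V\|\le1/8$, its norm is at most $2\|F_V^2\|$.

A burst contributing to $F_V$ has $|u|\le3M$, and the expected number of bursts with $|u|\le3M$ is at most $CM^2\nu\lesssim1$. Moreover, $\|F_V^2\|$ is at most $c^2$ times the number of ordered pairs of bursts $(u,v),(u',v')$ with $|u|\le3M$ and $|v-u'|<\ell$. The last condition forces $u'\ne u$, so by independence the expected number of pairs is $\lesssim\mu$. This term contributes $\lesssim c^2\mu$.

*Third term.* It lies between 0 and $q\{1-B_{V_-}(s)\}+q\{1-A_{V_+}(t)\}$. Each of the vectors $1-B_{V_-}$ and $1-A_{V_+}$ has norm at most $\sqrt{2M}\|F_V\|$. So the matrix has norm at most $4Mq\|F_V\|=c\mu\|F_V\|$. Since $\mathbb E1_{\mathcal E}\|F_V\|\lesssim c$, this term also contributes $\lesssim c^2\mu$.

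By (11), (15) and (16), we conclude that $\alpha(m)\lesssim n^{-\delta-2\eta}$. For large $n$ this gives $\alpha(m)\le a(2M)^{-\delta}$, which completes the proof of (A). ∎

### A.5. Proof of Theorem 3.5

Let $k=\lfloor k_n/2\rfloor$. Take a process $(Y_t)$ with uniform marginal law on $\{1,\dots,k\}$, whose first $n$ values are distinct with probability tending to 1. For the first statement, use Proposition 3.4 with $\eta/2$. For the second, use independent variables.

Let $K_1,\dots,K_k$ be densities with average 1. Let $\psi$ satisfy $|\psi|\le1$ and $\int K_x\psi=0$ for all $x$. For $z\in\{-1,0,1\}^k$, draw the $X_t$ independently given $(Y_t)$, with densities $K_{Y_t}(1+z_{Y_t}\psi)$. This process inherits the mixing bound of $(Y_t)$, and its marginal density is
$$f_z=1+\frac\psi k\sum_xz_xK_x .$$

The choice $z=0$ gives a null process. Now let $z$ be uniform on $\{-1,1\}^k$. Given distinct $Y_1,\dots,Y_n$, the signs $z_{Y_1},\dots,z_{Y_n}$ are independent and centred, so the sample has the same conditional law as for $z=0$. The total variation distance between the null law and this mixture therefore tends to 0. It remains to choose $K_x$ and $\psi$ so that $f_z$ is an alternative for every $z\in\{-1,1\}^k$.

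***Step functions.*** Group the cells in $k$ pairs, with at most one cell left over. Let $K_x$ equal $k$ on the $x$-th pair, 1 on the leftover cell and 0 elsewhere. Let $\psi$ equal $1$ and $-1$ on the two cells of each pair, and 0 on the leftover cell. Then $f_z\in H_{k_n}$ and $\|f_z-1\|_1=\|f_z-1\|_2^2=2k/k_n\ge2/3$.

***Trigonometric polynomials.*** Let $K_x$ be the Fejér kernel $k^{-1}(\sin\pi kt/\sin\pi t)^2$ translated to $x/k$, and let $\psi(t)=\cos2\pi kt$. Then $f_z$ has degree less than $2k$, $|f_z-1|\le1$, and $f_z(x/k)-1=z_x$. Bernstein's inequality gives $|f_z'|\le4\pi k$. Integrating around the $k$ points $x/k$ yields $\|f_z-1\|_1\ge1/(4\pi)>1/13$. ∎

### A.6. Proof of Corollary 4.1

Here the constants $C$ may also depend on $s$ and $d$.

***Lower bound.*** Divide $[0,1]^d$ into $k=b^d$ cubes, with $b=\lceil n^{(\kappa^*+\eta/2)/d}\rceil$. Use the construction of Section A.5, with independent labels if $\kappa^*=2$ and with $K_x$ uniform on the $x$-th cube. On each cube, let $\psi$ be $b^{-s}$ times a rescaled copy of a fixed nonzero Lipschitz function on $[0,1]^d$ that has integral 0 and vanishes on the boundary.

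If that function has a small enough Lipschitz constant, every $f_z$ satisfies the Hölder condition. Moreover $\|f_z-1\|_1\ge b^{-s}/C\ge n^{-(\kappa^*+\eta)s/d}$ for large $n$.

***Upper bound.*** We may assume $\eta<\kappa^*-1$. Take $k=b^d$ cubes, with $b=\lceil n^{(\kappa^*-\eta/2)/d}\rceil$, and let $\rho=n^{-(\kappa^*-\eta)s/d}$. Averaging $f$ on the cubes changes it by at most $b^{-s}=o(\rho)$. So $\sum_x|p_x-1/k|\ge\rho/2$ under the alternative, for large $n$.

Choose $N\asymp n^{1-\eta/8}$, and use $\Delta$ with the parameter $\eta/8$. Then $g\asymp n^{\eta/8}$, $N/k\le Cn^{-\eta/8}$ and $\tau\ge n^{\eta/4}/C$. In the case (A) we also have $kN^{\eta/8-\kappa}\le Cn^{-\eta/8}$. Hence $\Delta\le Cn^{-2\gamma}$ for some $\gamma>0$ depending only on $\delta$ and $\eta$.

With $\xi=n^{-\gamma}$, Proposition 3.2 bounds the risk by $Cn^{4s/d-\gamma}$. This tends to 0 when $d/s>4/\gamma$. ∎
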